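\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype,tabularx}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dH}{d_{\mathrm H}}

\title{Contribution Defects Under Recoding: An Exact Stability Law and Its Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An invertible recoding keeps Shannon information fixed but can change what a representation contributes to a restricted learner. Oladunni and Ganiyu-Adewumi bounded this \emph{contribution defect} by a sum of two behavioral distances. We replace their inequality with an identity: the largest defect over Lipschitz utilities is a transport distance between two convex sets of target--action laws. The identity holds for arbitrary realization families and gives a necessary and sufficient condition for invariance. Its value never exceeds the earlier bound and can be zero when that bound is vacuous. We then consider polynomial threshold classifiers of any fixed degree $r$ under any non-affine coordinatewise recoding. Up to closure, monotonicity and Fano's inequality are the only constraints linking the coalition informations to the accuracies before and after recoding. Finally, the minimax error for estimating a defect from $n$ observations has order $\min\{1,\sqrt{p^r/n}\}$, where $p$ counts the coordinates of the representation and its context, even if the context is not recoded.
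\end{abstract}

\section{Introduction}
A predictor that fuses several representations depends on the coordinates in which they are supplied. A bijective change of coordinates destroys no information, but a restricted learner may be unable to undo it. The benefit of adding representation $i$ to a coalition $S$ can then change, and the change can differ from one coalition to the next.

Oladunni and Ganiyu-Adewumi formalized this effect in Complementary Feature Domains (CFD) theory \cite{cfd2026}. Write $S+i$ for $S\cup\{i\}$. Their main theorem states that, for a bounded $L$-Lipschitz utility $u$, the change $\Gamma_u(i\mid S)$ in contextual contribution obeys
\begin{equation}
\Gamma_u(i\mid S)\leq L\,[\varepsilon(S+i)+\varepsilon(S)],
\label{eq:old}
\end{equation}
where $\varepsilon$ is the Hausdorff distance between the actions attainable before and after recoding. As they note, the condition is only sufficient, and it does not address sampling error. The bound also takes no account of the target or of cancellation between the two coalitions.

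Several lines of work bear on these gaps. Blackwell ordered experiments by their value in all decision problems \cite{blackwell1953}, and Le Cam's randomization criterion made the comparison quantitative \cite{lecam1964}. Van Rooyen recently extended that criterion to strategy constraints closed under post-processing \cite{vanrooyen2026}. Xu \emph{et al.} measured information relative to a predictor family \cite{xu2020}, while M\'emoli \emph{et al.} proved stability of the constrained Bayes risk in a transport-type distance \cite{memoli2025}. Cover and Van Campenhout showed that Bayes error can order feature subsets in any way compatible with inclusion \cite{cover1977}. Blais \emph{et al.} \cite{blais2021} and Chen \emph{et al.} \cite{chen2026} bounded the samples needed to test whether a threshold classifier fits perfectly. To our knowledge, none of these results determines the size, the possible patterns, or the statistical cost of contribution defects.

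Our main result is an exact form of \eqref{eq:old}. We define transport distances $\delta(S)$ and $\gamma(i\mid S)$ and prove
\begin{equation}
\begin{aligned}
\sup_{u}\Gamma_u(i\mid S)&=L\gamma(i\mid S)\\
&\leq L\,[\delta(S+i)+\delta(S)]\\
&\leq L\,[\varepsilon(S+i)+\varepsilon(S)],
\end{aligned}
\label{eq:main}
\end{equation}
where $u$ ranges over bounded $L$-Lipschitz utilities (Theorem~\ref{thm:exact}). No smaller bound is therefore valid for this class of utilities. For polynomial threshold learners, including affine ones, Theorem~\ref{thm:range} determines the closure of the set of possible transitions, and Theorem~\ref{thm:sample} gives a finite-sample law with a matching lower bound.

\section{Contribution Systems and Attainable Laws}
We use the framework of \cite{cfd2026}. A source $Z$ determines a target $Y$ and representations $D_1,\ldots,D_m$, whose recoded versions are $D'_i=g_i(D_i)$. Each coalition $S\subseteq[m]$ has nonempty families of measurable rules, $\A_S$ before recoding and $\B_S$ after. They produce the sets of random actions
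\begin{equation*}
\mathcal H_S=\{a(D_S):a\in\A_S\},\quad
\mathcal H'_S=\{b(D'_S):b\in\B_S\}.
\end{equation*}
Actions lie in a complete separable metric space $(\mathcal Q,d)$. The quantity $\varepsilon(S)$ in \eqref{eq:old} is the Hausdorff distance between $\mathcal H_S$ and $\mathcal H'_S$ under $\E d(Q,Q')$.

Let $\U_L$ be the set of bounded measurable utilities $u(y,q)$ that are $L$-Lipschitz in $q$. We take $d$ to be bounded. This is harmless in \eqref{eq:old}: truncating $d$ at $2\|u\|_\infty/L$ keeps a given nonzero $u$ in $\U_L$ and cannot increase $\varepsilon$. The coalition values are
\begin{equation*}
V_u(S)=\sup_{Q\in\mathcal H_S}\E u(Y,Q),\quad
V'_u(S)=\sup_{Q\in\mathcal H'_S}\E u(Y,Q).
\end{equation*}
For $i\notin S$, the contribution of $i$ in context $S$ is $V_u(S+i)-V_u(S)$. With the coalition response $E_u=V'_u-V_u$, its defect is
\begin{equation}
\Gamma_u(i\mid S)=|E_u(S+i)-E_u(S)|.
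\label{eq:defect}
\end{equation}

Expected utility depends on an action only through its joint law with $Y$, and mixing rules cannot raise the optimum. We therefore define the \emph{attainable hull}
\begin{equation}
K_S=\operatorname{conv}\{\operatorname{Law}(Y,Q):Q\in\mathcal H_S\},
\end{equation}
and define $K'_S$ from $\mathcal H'_S$ in the same way. In binary classification this is the ROC convex hull \cite{scott1998}. For laws $\mu,\nu$ with target marginal $P_Y$ and conditional action laws $\mu_y,\nu_y$, put
\begin{equation}
W(\mu,\nu)=\int W_1(\mu_y,\nu_y)\,P_Y(dy),
\end{equation}
where $W_1$ is the Wasserstein distance on $(\mathcal Q,d)$. Let $\dH$ be the Hausdorff distance induced by $W$. Two families can be close in $\dH$ even when their rules disagree on many individual observations.

\section{Separation Under Polynomial Realization}
\label{sec:sep}
We first show that behavioral closure is far from necessary for invariance. Our constructions use the following \emph{degree-$r$ model}, with $r\geq1$ fixed.

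Targets and actions lie in $\{\pm1\}$, the metric is discrete, and each $D_i$ is a real vector. Both families consist of the \emph{degree-$r$ classifiers}, which accept (output $+1$) exactly where some polynomial of degree at most $r$ is positive. We fix a non-affine bijection $g:\RR\to\RR$ with $g$ and $g^{-1}$ Borel. It is applied to every coordinate of the representations in a set $R\subseteq[m]$, and the others are unchanged. The ECG intervention in \cite{cfd2026} uses affine scores, $g(x)=x^3$, and $|R|=1$.

We need two standard facts \cite{devroye2001}. Degree-$r$ classifiers in $k$ variables have VC dimension at most $(k+1)^r$. By Sauer's lemma, they cut out at most $(M+1)^{(k+1)^r}$ subsets of any $M$ points.

For a finite set $\mathcal Z\subset\RR$, a \emph{block} is a family $(\mu_z)_{z\in\mathcal Z}$ of laws on a Euclidean space with finite, pairwise disjoint supports. A draw $X\sim\mu_z$ \emph{carries} $z$. It has a raw view $X$ and a recoded view $g(X)$. A view is \emph{readable} if one polynomial of degree at most $r$ in that view always equals the carried value. It is \emph{$\eta$-masked} if, for every degree-$r$ classifier of that view, the acceptance probabilities under any two $\mu_z$ differ by at most $\eta$.

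\begin{lemma}[Masking]
\label{lem:mask}
For every finite $\mathcal Z$ and every $\eta>0$, there are blocks of each of the following types:
\begin{enumerate}
\item[(I)] raw view readable, recoded view $\eta$-masked;
\item[(II)] raw view $\eta$-masked, recoded view readable;
\item[(III)] both views $\eta$-masked.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider sets $\Omega\subseteq\{0,1\}^k$ of size $M\geq2$ with $k^r\log M=o(M)$ as $k\to\infty$. Color their points independently and uniformly from $\mathcal Z$, and let $\Omega_z$ be the color classes. Let $H\subseteq\Omega$ be cut out by a degree-$r$ classifier, the case $H=\Omega$ included. For fixed $\xi>0$, Hoeffding's inequality gives
\begin{equation*}
\Pr\Big(\big||H\cap\Omega_z|-|H|/|\mathcal Z|\big|>\xi M\Big)\leq2e^{-2\xi^2M}.
\end{equation*}
There are only $e^{o(M)}$ pairs $(H,z)$, so for large $k$ some coloring avoids all these events. If $\xi$ is small enough, the uniform laws on its color classes give each $H$ a probability within $\eta/2$ of $|H|/M$. Hence every view that is an affine function of $v\in\Omega$ is $\eta$-masked.

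For type III, take $\Omega=\{0,1\}^k$ and $X=v$. Both views are affine in $v$.

For type II, recall that a measurable function that preserves midpoints is affine \cite{sierpinski1920}. There are therefore $x$ and $h\neq0$ with
\begin{equation*}
c_2=g(x+2h)-2g(x+h)+g(x)\neq0.
\end{equation*}
Injectivity gives $c_1=g(x+h)-g(x)\neq0$. Let $\Omega$ consist of the vectors with exactly $2r$ ones, so that $M=\binom{k}{2r}$. Let $X(v)$ have the coordinates $x+hv_j$ for all $j$ and $x+h(v_j+v_l)$ for $j<l$. The raw view is injective and affine in $v$. The recoded coordinates are
\begin{equation*}
g(x)+c_1v_j,\qquad g(x)+c_1(v_j+v_l)+c_2v_jv_l,
\end{equation*}
so each product $v_jv_l$ is affine in $g(X)$. On $\Omega$, the indicator of a point is a product of $r$ such products. Every function on $\Omega$, and in particular the coloring, is thus a polynomial of degree at most $r$ in $g(X)$.

For type I, build a type II block $X$ for the map $g^{-1}$ and use $g^{-1}(X)$ as the raw view.
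\end{proof}

\begin{proposition}[Contribution preservation does not imply behavioral closure]
\label{prop:sep}
Let $R=[m]$ and $\eta>0$. Every system with two-valued coordinates can be enlarged, without changing any coalition value, so that $E_u\equiv0$ for every utility while
\begin{equation*}
\varepsilon(S)\geq(1-\eta)/2\qquad\text{for every }S\neq\varnothing.
\end{equation*}
\end{proposition}
\begin{proof}
Append to each $D_i$ a type II block carrying a fair sign $s_i$, independently of everything else. On a two-valued coordinate, $g$ agrees with an invertible affine map. Once the appended blocks are fixed, a classifier in either view is therefore a classifier of the original system. Averaging over the blocks shows that they cannot raise any value, and ignoring them recovers the original value.

Now let $i\in S$. Readability gives $s_i\in\mathcal H'_S$. For $Q\in\mathcal H_S$, conditioning on all coordinates outside the $i$th block and applying the mask gives $\Pr(Q\neq s_i)\geq(1-\eta)/2$.
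\end{proof}

In every nonempty context, the right side of \eqref{eq:old} for accuracy is here at least $1-\eta$. No accuracy defect in this model can exceed $1/2$, and the true defect is zero.

\section{Exact Defect and Stability}
We return to general targets, actions, and families. Define
\begin{align}
\delta(S)&=\dH(K_S,K'_S),\\
\gamma(i\mid S)&=2\,\dH\!\left(\frac{K'_{S+i}+K_S}{2},\,\frac{K_{S+i}+K'_S}{2}\right),
\label{eq:gamma}
\end{align}
where $(K+K')/2=\{(\mu+\nu)/2:\mu\in K,\ \nu\in K'\}$. Each mixture in \eqref{eq:gamma} pairs a recoded coalition with an unrecoded one. A change common to $S$ and $S+i$ thus appears on both sides and can cancel.

Write $\mu u=\int u\,d\mu$ and $\sigma_K(u)=\sup_{\mu\in K}\mu u$. The next lemma adapts H\"ormander's support-function formula \cite{hormander1955}, by the minimax argument that underlies Le Cam's criterion \cite{lecam1964}.

\begin{lemma}[Hull duality]
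\label{lem:dual}
If $K,K'$ are nonempty convex sets of laws with target marginal $P_Y$, then
\begin{equation*}
\dH(K,K')=\sup_{u\in\U_1}|\sigma_K(u)-\sigma_{K'}(u)|.
\end{equation*}
\end{lemma}
\begin{proof}
Let $q_1,q_2,\ldots$ be dense in $\mathcal Q$. All laws share the marginal $P_Y$, so we may subtract $u(y,q_1)$ and assume $u(\cdot,q_1)=0$.

The $1$-Lipschitz functions vanishing at $q_1$ form a compact metrizable space under pointwise convergence. Let $(f_k)$ be dense in it. Kantorovich--Rubinstein duality \cite{villani2009} and dominated convergence give $W_1(\mu_y,\nu_y)=\sup_k(\mu_yf_k-\nu_yf_k)$. Choosing for each $y$ the first $f_k$ within a given tolerance of this supremum defines a measurable utility. Hence
\begin{equation}
W(\mu,\nu)=\sup_{u\in\U_1}(\mu u-\nu u).
\label{eq:kr}
\end{equation}

Identify $u$ with the sequence $u_k=u(\cdot,q_k)\in L^\infty(P_Y)$. The sequences that arise are exactly those with $u_1=0$ and $|u_k-u_l|\leq d(q_k,q_l)$ almost surely, since such a sequence can be set to zero on one null set and extended by continuity. By the Banach--Alaoglu and Tychonoff theorems, they form a compact convex set in the product of the weak-$*$ topologies.

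Each map $u\mapsto\mu u$ is continuous on this set. To see this, partition $\mathcal Q$ into Borel sets $C_k$ lying within distance $\eta$ of $q_k$. The series $\sum_k\int u_k(y)\mu_y(C_k)P_Y(dy)$ has continuous terms, converges uniformly, and is within $\eta$ of $\mu u$ for every $u$.

The minimax theorem \cite{fan1953} permits exchanging infimum and supremum for a bi-affine function on two convex sets, provided one set is compact and the function is continuous in that variable. With \eqref{eq:kr}, it gives
\begin{equation*}
\inf_{\nu\in K'}W(\mu,\nu)=\sup_{u\in\U_1}\,[\mu u-\sigma_{K'}(u)].
\end{equation*}
Take the supremum over $\mu\in K$, and then repeat with $K$ and $K'$ exchanged.
\end{proof}

\begin{theorem}[Exact representation--realization law]
\label{thm:exact}
For every coalition $S$ and every $i\notin S$,
\begin{equation}
\begin{aligned}
\sup_{u\in\U_L}|E_u(S)|&=L\delta(S),\\
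\sup_{u\in\U_L}\Gamma_u(i\mid S)&=L\gamma(i\mid S).
\end{aligned}
\label{eq:exact}
\end{equation}
These distances satisfy
\begin{equation}
|\delta(S+i)-\delta(S)|\leq\gamma(i\mid S)\leq\delta(S+i)+\delta(S).
\label{eq:local}
\end{equation}
Moreover $\delta(S)\leq\varepsilon(S)$, and $\varepsilon(S)$ is the supremum of $\delta(S)$ over all targets that are functions of $Z$. At the system level, with $\delta_*=\max_S\delta(S)$ and $\gamma_*=\max_{S,\,i\notin S}\gamma(i\mid S)$,
\begin{equation}
\frac{\delta_*-\delta(\varnothing)}{m}\leq\gamma_*\leq2\delta_*.
\label{eq:system}
\end{equation}
\end{theorem}
\begin{proof}
By scaling, assume $L=1$. Since $V_u(S)=\sigma_{K_S}(u)$ and $V'_u(S)=\sigma_{K'_S}(u)$, the first identity is Lemma~\ref{lem:dual}. Let $K^+$ and $K^-$ be the two convex sets in \eqref{eq:gamma}. The components of a mixture can be optimized separately, so
\begin{align*}
2\sigma_{K^+}(u)&=V'_u(S+i)+V_u(S),\\
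2\sigma_{K^-}(u)&=V_u(S+i)+V'_u(S).
\end{align*}
Their difference is $E_u(S+i)-E_u(S)$, and Lemma~\ref{lem:dual} gives the second identity. The triangle inequality for the supremum norm over $\U_1$ now yields \eqref{eq:local}. Its upper bound gives $\gamma_*\leq2\delta_*$. Summing its lower bound along a chain from $\varnothing$ to $S$ gives $\delta(S)\leq\delta(\varnothing)+|S|\gamma_*$.

As in \cite{cfd2026}, $|\E u(Y,Q)-\E u(Y,Q')|\leq\E d(Q,Q')$ implies $|E_u(S)|\leq\varepsilon(S)$. Thus $\delta(S)\leq\varepsilon(S)$ for every target. Conversely, fix $Q\in\mathcal H_S$ and take $Y=Q$ and $u(y,q)=-d(y,q)$. Then $V_u(S)=0$, so this target has
\begin{equation*}
\delta(S)\geq|E_u(S)|=\inf_{Q'\in\mathcal H'_S}\E d(Q,Q').
\end{equation*}
Letting $Q$ vary, and arguing in the same way for $\mathcal H'_S$, recovers both directed parts of $\varepsilon(S)$.
\end{proof}

\begin{corollary}[Necessary and sufficient closure]
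\label{cor:iff}
Suppose $\A_\varnothing=\B_\varnothing$. All contextual contributions are preserved for all bounded Lipschitz utilities if and only if $K_S$ and $K'_S$ have the same $W$-closure for every $S$. Along a sequence of such families, the defects tend to zero uniformly over $\U_1$ if and only if $\delta_*\to0$.
\end{corollary}
\begin{proof}
Here $\delta(\varnothing)=0$, so \eqref{eq:exact} and \eqref{eq:system} give both claims.
\end{proof}

The proof of \eqref{eq:exact} applies to any nonzero linear summary $\sum_Sw_SE_u(S)$, such as the change in a Shapley value. Form $K^+$ by mixing, with weights $|w_S|/\|w\|_1$, the hulls $K'_S$ with $w_S>0$ and the hulls $K_S$ with $w_S<0$. Form $K^-$ by exchanging primed and unprimed hulls. The supremum of the absolute value of the summary over $\U_L$ is then $L\|w\|_1\dH(K^+,K^-)$.

\section{Relation to Existing Decision-Theoretic Objects}
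Table~\ref{tab:position} locates Theorem~\ref{thm:exact} among the closest comparison results. Its duality method is classical. What it adds is the exact value of a difference between coalitions, for families with no convexity or closure property.

\begin{table}[t]
\caption{Comparison results and their scope.}
\label{tab:position}
\centering
\footnotesize
\begin{tabularx}{\columnwidth}{@{}p{0.23\columnwidth}p{0.29\columnwidth}X@{}}
\toprule
Framework & Decision rules & Conclusion \\
\midrule
Deficiency \cite{lecam1964} & Unrestricted & Exact worst-case risk gap \\
Constrained deficiency \cite{vanrooyen2026} & Convex strategy constraints closed under post-processing & Exact worst-case risk gap on finite sets \\
Risk distance \cite{memoli2025} & General families & Upper bound on the risk gap for given losses \\
CFD \cite{cfd2026} & General families & Upper bound on the defect \\
\textbf{Theorem~\ref{thm:exact}} & General families & Exact worst-case defect \\
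\bottomrule
\end{tabularx}
\end{table}

The two deficiencies cannot detect the present effect. Their optimal risks obey a data-processing inequality, which, applied to $g$ and to $g^{-1}$, forces invariance under every bijection. The behavioral distance does detect it, but Theorem~\ref{thm:exact} shows that it measures the worst target rather than the given one.

Both inequalities in \eqref{eq:main} can be strict, with zero on the smaller side. Proposition~\ref{prop:sep} shows this for the second. For the first, let $D_1$ be a recoded type II block carrying a fair target, and let $D_2$ be constant. Then $\delta(\{1\})=\delta(\{1,2\})\geq(1-\eta)/2$, whereas $\gamma(2\mid\{1\})=0$. When $\A_\varnothing=\B_\varnothing$, the implications are therefore
\begin{equation}
\begin{aligned}
\text{behavioral closure}&\Rightarrow\text{equal closed hulls},\\
\text{equal closed hulls}&\not\Rightarrow\text{behavioral closure},\\
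\text{equal closed hulls}&\Leftrightarrow\text{zero defects for all }u.
\end{aligned}
\end{equation}

\section{Attainable Transitions on a Coalition Lattice}
The separation result of \cite{cfd2026} exhibits one recoding that changes contributions while preserving information. We now ask which changes are possible for a prescribed recoding and learner. Work in the degree-$r$ model with $Y$ uniform. The \emph{profile} of a system is the triple of set functions
\begin{gather*}
J(S)=I(D_S;Y)=I(D'_S;Y),\\
\alpha(S)=\sup_{Q\in\mathcal H_S}\E[YQ],\qquad
\alpha'(S)=\sup_{Q\in\mathcal H'_S}\E[YQ].
\end{gather*}
Information is in bits, and the optimal accuracies are $(1+\alpha)/2$ and $(1+\alpha')/2$.

Put $\psi(t)=1-h_2((1+t)/2)$, where $h_2$ is binary entropy. Call a triple of functions $2^{[m]}\to[0,1]$ \emph{admissible} if all three are nondecreasing and vanish at $\varnothing$, if $\alpha(S)=\alpha'(S)$ whenever $S\cap R=\varnothing$, and if
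\begin{equation}
J(S)\geq\psi\big(\max\{\alpha(S),\alpha'(S)\}\big)\quad\text{for all }S.
\label{eq:fano}
\end{equation}
Call it \emph{strict} if, in addition, all three are strictly increasing, $J([m])<1$, and \eqref{eq:fano} is strict for $S\neq\varnothing$.

Let $Y_t$ be the output of a binary symmetric channel with input $Y$ and $\E[YY_t]=t$. Let $B_t$ be the attainable hull of the four actions $+1,-1,Y_t,-Y_t$. It contains the law of every randomized rule based on $Y_t$. Matching corresponding vertices gives $\dH(B_s,B_t)\leq|s-t|/2$, and the accuracy utility shows that equality holds.

\begin{theorem}[Monotonicity and Fano's inequality are the only constraints]
\label{thm:range}
For every $m$, $r$, $g$, and $R$, the closure of the set of profiles of finite-valued systems is the set of admissible triples. Every strict triple is attained exactly. The systems approaching an admissible triple $(J,\alpha,\alpha')$ can be chosen so that, in $\dH$,
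\begin{equation}
K_S\to B_{\alpha(S)},\qquad K'_S\to B_{\alpha'(S)}\quad\text{for all }S.
\label{eq:hulls}
\end{equation}
\end{theorem}

The proof borrows two ideas from secret sharing: a separate additive sharing for each authorized set \cite{benaloh1988}, and the sharing of successive stages of a lossy Markov chain \cite{ishai2013}. Rauh used secret sharing in the related setting of information decomposition \cite{rauh2017}. Lemma~\ref{lem:mask} lets us control separately what a coalition knows and what its learner can read in each view.

\begin{proof}
Every profile is admissible. Information is monotone, a classifier may ignore coordinates, and \eqref{eq:fano} is Fano's inequality. The admissible set is closed. For the converse, fix an admissible triple and put $\beta=\psi^{-1}\circ J$. Then $\beta$ is nondecreasing and $\beta\geq\max\{\alpha,\alpha'\}$.

\emph{Construction.} List $1$ and the values of $\alpha,\alpha',\beta$ as $1=t_0>t_1>\cdots$. Set $Y_{t_0}=Y$ and $Y_{t_l}=\zeta_lY_{t_{l-1}}$, where the $\zeta_l$ are independent signs of mean $t_l/t_{l-1}$. Given $Y_t$, the copies of smaller index are jointly independent of $Y$.

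Fix a large integer $N$. To share a secret sign within a nonempty set $T$, give all but one member an independent uniform element of $\{1,\ldots,N\}$. Give the last member the secret minus the sum of these elements. If one share is withheld, the laws of the remaining shares under the two secrets are within $2/N$ in total variation. Indeed, they are equal if the last share is withheld. Otherwise, given the other visible shares, the last share is uniform on $N$ consecutive integers, and changing the secret shifts it by two.

Store each share in a block from Lemma~\ref{lem:mask}, with $\mathcal Z=\{-mN,\ldots,mN\}$ and $\eta=1/N$. Call the blocks of one sharing a \emph{packet}. For each nonempty $T\subseteq[m]$, create three packets:
\begin{itemize}
\item secret $Y_{\alpha(T)}$, in type I blocks;
\item secret $Y_{\alpha'(T)}$, in type II blocks for members of $R$ and type I blocks for the other members;
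\item secret $Y_{\beta(T)}$, in type III blocks.
\end{itemize}
All packets are independent given the chain $(Y_t)$. Let $D_i$ be the concatenation of the blocks given to $i$.

\emph{Attainable hulls.} The empty coalition has hull $B_0$. Fix $S\neq\varnothing$ and one side of the intervention. Call a packet \emph{open} if $T\subseteq S$ and all its blocks appear in a readable view on that side. Any other packet has a block that is either unseen by $S$ or masked. Replacing a masked block by one that carries $0$ changes any acceptance probability by at most $1/N$ and withholds its share. Hence changing the secret of a non-open packet changes the acceptance probability of any degree-$r$ classifier of its visible coordinates by at most $4/N$.

A classifier of the whole coalition becomes such a classifier when the chain and the other packets are fixed. We may therefore replace the secrets of the non-open packets by $+1$, one at a time. This moves the target--action law by at most $12\cdot2^m/N$ in $W$.

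Before recoding, the open packets are those of the first kind with $T\subseteq S$ and those of the second kind with $T\subseteq S\setminus R$. For the latter, $\alpha'(T)=\alpha(T)$. All open secrets thus have index at most $\alpha(S)$, and the modified law lies in $B_{\alpha(S)}$. By convexity, all of $K_S$ is within $12\cdot2^m/N$ of $B_{\alpha(S)}$. Conversely, summing the readout polynomials in the first packet for $T=S$ returns $Y_{\alpha(S)}$, so $B_{\alpha(S)}\subseteq K_S$. After recoding, the same argument applies with the first two kinds exchanged. This proves \eqref{eq:hulls}, and with it the convergence of both accuracy profiles.

\emph{Information.} Blocks have disjoint supports, so $D_S$ determines $Y_{\beta(S)}$ and $I(D_S;Y)\geq J(S)$. Let $\widetilde D_S$ result from setting the secrets of all packets with $T\not\subseteq S$ to $+1$. The remaining secrets have index at most $\beta(S)$, so $I(\widetilde D_S;Y)\leq J(S)$. We can couple the two versions, keeping the same $Y$, so that they differ with probability $\rho\leq6\cdot2^m/N$. If $F$ indicates disagreement, then
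\begin{align*}
I(D_S;Y)&\leq I(\widetilde D_S;Y)+H(F)+I(D_S;Y\mid\widetilde D_S,F)\\
&\leq J(S)+h_2(\rho)+\rho.
\end{align*}
Letting $N\to\infty$ proves the closure statement.

\emph{Exact attainment.} Given two systems, select one by a possibly biased coin independent of $Y$. Let each representation hold the coin and one slot for each system, with zeros in the unselected slot. In either view, a nonempty coalition can use an arbitrary degree-$r$ classifier for each outcome of the coin: add the two polynomials and use the coin to cancel the constant from the inactive slot. Every classifier also restricts to such a pair. Thus $\alpha$ and $\alpha'$ mix linearly, and so does $J$, because the coin is visible and independent of $Y$.

The set of profiles is therefore convex. A convex set in finite dimensions contains the relative interior of its closure \cite[Thm.~6.3]{rockafellar1970}. The strict triples form an open subset of the linear space defined by the equality constraints, so they lie in that relative interior.
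\end{proof}

\begin{corollary}[Optimal constants]
In the degree-$r$ model with $m\geq2$ and $R=[m]$, neither $1/m$ nor $2$ can be improved in \eqref{eq:system}.
\end{corollary}
\begin{proof}
Take $J(S)=1$ for $S\neq\varnothing$ and use \eqref{eq:hulls}. If $\alpha(S)=|S|/m$ and $\alpha'=0$, then $\delta_*\to1/2$, while Lemma~\ref{lem:dual} and \eqref{eq:exact} give
\begin{equation*}
\gamma(i\mid S)\leq\dH(K_{S+i},K_S)+\dH(K'_{S+i},K'_S)\to\tfrac1{2m}.
\end{equation*}
If $\alpha(S)=\mathbf 1\{|S|\geq2\}$ and $\alpha'(S)=\frac12\mathbf 1\{S\neq\varnothing\}$, then $\delta_*\to1/4$. The accuracy responses of $\{1\}$ and $\{1,2\}$ tend to $1/4$ and $-1/4$, so the defect between them tends to $1/2$.
\end{proof}

In the stress test of \cite{cfd2026}, quadratic rules close the gap on one fixed example. Theorem~\ref{thm:range} shows that no fixed degree closes it in general. The closure of the set of transitions is the same for every degree and every non-affine $g$, however near $g$ is to the identity.

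\section{Controlled Recoding From Finite Samples}
We remain in the degree-$r$ model and observe $n$ independent copies of $(Y,D_1,\ldots,D_m)$. Let $\widehat\Gamma_u$ and $\widehat\gamma$ be the quantities \eqref{eq:defect} and \eqref{eq:gamma} for the empirical distribution. Both views are evaluated on the same observations, so one might expect the sampling error from an unrecoded context to cancel. In the worst case it does not.

\begin{theorem}[Minimax finite-sample law]
\label{thm:sample}
Fix $i\notin S$, and let $p$ be the total number of coordinates of $D_{S+i}$.

(a) There is an absolute constant $C$ such that, for every distribution and every $t>0$, with probability at least $1-e^{-t}$,
\begin{equation}
\sup_{u\in\U_1}|\widehat\Gamma_u(i\mid S)-\Gamma_u(i\mid S)|\leq C\sqrt{\frac{(p+1)^r+t}{n}}.
\label{eq:upper}
\end{equation}
The same bound holds for $|\widehat\gamma(i\mid S)-\gamma(i\mid S)|$. If $p$ counts the coordinates of all $m$ representations, both bounds hold for all contexts simultaneously.

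(b) There are $c_r>0$, depending only on $r$, and $p_0=p_0(g,r)$ with the following property. Suppose $i\in R$ and $D_i$ has at least $p_0$ coordinates. For every $n$ and every estimator of $\gamma(i\mid S)$, some distribution makes its error at least
\begin{equation}
c_r\min\{1,\sqrt{p^r/n}\}
\end{equation}
with probability at least $2/5$. The same holds for the accuracy defect and for the optimal recoded accuracy of $S+i$, even if the joint law of the representations is known.
\end{theorem}
\begin{proof}
(a) Write $u(y,q)=u(y,-1)+c_y\mathbf 1\{q=1\}$, where $|c_y|\leq1$. The first term cancels from $E_u$ under both the true law $P$ and the empirical law $P_n$. Apart from this term, each of the four optima in \eqref{eq:defect} changes by at most
\begin{equation*}
\sum_{y=\pm1}\sup_H|(P_n-P)(\{Y=y\}\cap H)|,
\end{equation*}
where $H$ ranges over the acceptance events of degree-$r$ classifiers of $S+i$ in the relevant view.

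A class of VC dimension at most $v$ has uniform deviation $O(\sqrt{(v+t)/n})$ with probability at least $1-e^{-t}$ \cite{devroye2001}. Apply this to the two labels and two views, with $v=(p+1)^r$ and with $t+\log4$ in place of $t$. This proves \eqref{eq:upper}. Theorem~\ref{thm:exact}, applied to $P$ and to $P_n$, transfers the bound to $\gamma$. The simultaneous statement follows because every classifier of a coalition is also a classifier of $[m]$.

(b) We apply the classical second-moment method \cite{ingster2003} to a planted rank-one signal. Take a type II block for $\mathcal Z=\{\pm1\}$ and $\eta=1/8$, and let $\kappa$ be its dimension. Set
\begin{equation*}
p_0=2\kappa+4r,\qquad k=\Big\lfloor\frac{p-\kappa}{2r}\Big\rfloor\geq\frac p{4r},\qquad M=k^r.
\end{equation*}
Draw a fair sign $s$ and uniform indices $j,j'\in[k]^r$, all independent. Place a block carrying $s$ in $D_i$. Write each index as $r$ one-hot vectors of length $k$, and place these $2rk$ binary coordinates in the remaining positions of $D_{S+i}$. All other coordinates are constant. In either view, every function of $j$ alone, or of $j'$ alone, is a polynomial of degree at most $r$.

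Let $\lambda=\min\{1,\sqrt{M/(10n)}\}$. Under $P_0$, the target is an independent fair sign. For $\theta\in\{\pm1\}^{[k]^r}$, define $P_\theta$ by
\begin{equation*}
\E_\theta[Y\mid D_{[m]}]=\lambda s\theta_j\theta_{j'}.
\end{equation*}
The law of the representations is the same in all cases. Under $P_0$ every hull is $B_0$, so every defect is zero and every optimal accuracy is $1/2$.

Under $P_\theta$, the target is fair and independent of $(j,j')$, so $\alpha(S)=\alpha'(S)=0$. For a raw classifier $Q$ of $S+i$, masking gives $|\E[sQ\mid j,j']|\leq1/8$. Hence $\alpha(S+i)\leq\lambda/8$.

Since $P_\theta=P_{-\theta}$, we may assume that a fraction $\pi\geq1/2$ of the entries of $\theta$ are positive. After recoding, the rule that accepts when $s+\theta_j+\theta_{j'}>2$ has degree at most $r$. It accepts exactly when all three signs are positive, so its correlation with $Y$ is $\lambda\pi^2\geq\lambda/4$. The recoded accuracy is therefore at least $1/2+\lambda/8$. The accuracy defect is at least $\lambda/16$, and by \eqref{eq:exact} so is $\gamma(i\mid S)$.

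Let $\overline P$ be the average of $P_\theta^{\otimes n}$ over uniform $\theta$. One observation has likelihood ratio $1+\lambda Ys\theta_j\theta_{j'}$ against $P_0$. For independent uniform $\theta,\theta'$, put $\omega=\langle\theta,\theta'\rangle/M$. Then
\begin{equation*}
1+\chi^2(\overline P\,\|\,P_0^{\otimes n})=\E(1+\lambda^2\omega^2)^n\leq\E e^{M\omega^2/10}.
\end{equation*}
If $G$ is an independent standard normal variable, the bound $\cosh x\leq e^{x^2/2}$ gives
\begin{equation*}
\E e^{M\omega^2/10}=\E e^{G\omega\sqrt{M/5}}\leq\E e^{G^2/10}=\sqrt{5/4}.
\end{equation*}
The total variation distance between $\overline P$ and $P_0^{\otimes n}$ is thus at most $\frac12\sqrt{\chi^2}<1/5$.

Each of the three quantities is larger under every $P_\theta$ than under $P_0$ by at least $\lambda/16$. Suppose an estimator had error below $\lambda/32$ with probability above $3/5$ under all these laws. Thresholding it would distinguish $\overline P$ from $P_0^{\otimes n}$ with total error below $4/5$, a contradiction. Since $M\geq(p/4r)^r$, the claim follows.
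\end{proof}

For fixed $r$ and small $\xi$, estimating a defect within $\xi$ therefore takes $\Theta(p^r/\xi^2)$ observations, as many as agnostic learning. The proof shows that this many are needed even to distinguish a zero defect from one of size at least $\xi$.

The statement about optimal accuracy also applies to a single classifier family. The testing result of \cite{blais2021} gives a lower bound of order $p^r/\log p$ at constant $\xi$, and that of \cite{chen2026} gives order $p/\xi$ for $r=1$. Those results concern the easier task of testing a perfect fit with noiseless labels. For estimation with noisy labels, Theorem~\ref{thm:sample} gives the tight order $p^r/\xi^2$.

\section{Discussion and Conclusion}
The behavioral bound \eqref{eq:old} can overstate a contribution defect for two reasons: it covers every target at once, and it adds two responses that may cancel. Comparing mixtures of attainable hulls removes both losses. The result is an identity, a necessary and sufficient condition for restoration, and a two-sided system law with optimal constants. For polynomial threshold learners, the information profile restricts the closure of the possible transitions only through Fano's inequality, and the empirical defect is a rate-optimal estimator.

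Theorem~\ref{thm:exact} is exact over the Lipschitz class, so one particular utility may have a smaller defect. Theorems~\ref{thm:range} and~\ref{thm:sample} concern binary classification. The former uses representations of large dimension and does not decide which boundary profiles are attained. The latter assumes exact empirical optimization, which fitting a surrogate loss need not provide. Minimax rates for continuous actions and the range of transitions in fixed dimension are not settled here.

\end{document}
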